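# A LOWER BOUND FOR PROXIMAL POINT RESIDUALS IN REFLEXIVE SPACES THAT ARE NOT SUPERREFLEXIVE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da Silva and Svaiter showed that the steps and residuals of their inexact generalized proximal point algorithm tend to zero in norm, under uniform convexity and smoothness assumptions on the regularizing function. We show that these conclusions cannot be extended beyond superreflexive spaces. Let the space be reflexive but not superreflexive. Let the regularizing function be Gateaux differentiable, strictly convex, supercoercive and bounded on bounded sets, and let the proximal parameters be bounded and bounded away from zero. For any positive error tolerances, however fast they decrease, we construct a Lipschitz convex function with a minimizer and an admissible run whose steps and residuals exceed a fixed positive constant at every iteration. For powers of a smooth strictly convex norm, the same holds for the exact method.

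**Key words.** Proximal point method, Bregman distance, enlargement of a monotone operator, superreflexive space, lower bound.

**AMS subject classifications.** 90C25, 47H05, 46B20.

## 1 Introduction

Let $B$ be a real reflexive Banach space and let $T:B\rightrightarrows B^*$ be a maximal monotone operator with a zero. Given a regularizing function $f$ and parameters $c_k$ bounded away from zero, the generalized proximal point method computes $p_k$ from $p_{k-1}$ by solving

$$v_k:=\frac{\nabla f(p_{k-1})-\nabla f(p_k)}{c_k}\in T(p_k). \tag{1.1}$$

The iterates need not converge in norm, even in a Hilbert space [14]. The method is usually stopped when the *step* $\|p_k-p_{k-1}\|$ or the *residual* $\|v_k\|$ is small. In a Hilbert space with $f=\frac12\|\cdot\|^2$, both tend to zero [19, 5].

Method (1.1) was studied in reflexive spaces by Burachik and Scheimberg [9], and inexact versions by Iusem and Gárciga Otero [16]. Da Silva and Svaiter [12] extended the hybrid method of [20] to this setting, with relative errors, summable errors and the enlargement $T^\varepsilon$ of [8]. They assume that $f$ is uniformly totally convex and that $\nabla f$ is uniformly continuous on bounded sets. From this they deduce that steps and residuals tend to zero in norm, and then that weak cluster points are solutions. Later frameworks [2, 7] obtain weak convergence in reflexive spaces under abstract conditions on $f$ and on the iterates.

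Uniform total convexity is a form of uniform convexity on bounded sets [10], which ties it to superreflexivity [13, 4]. This restricts the hypotheses of [12], but it does not show that the conclusions fail elsewhere. A proximal sequence obeys infinitely many monotonicity constraints, and a well-chosen $f$ might keep it away from the places where uniformity is lost. Lower bounds for related Bregman methods, such as [21, 11], use a different instance for each horizon and do not answer this question.

The purpose of this paper is to answer it with a single instance that is bad at every iteration. Let $B$ be any reflexive space that is not superreflexive, for example $(\bigoplus_n\ell_1^n)_{\ell_2}$ or Tsirelson's space. Let $f$ be Gateaux differentiable, strictly convex, supercoercive and bounded on bounded sets. For arbitrary positive tolerances, Theorem 4.3 gives a solvable Lipschitz convex minimization problem and a run of the algorithm of [12] with

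$$\|p_k-p_{k-1}\|\ge\delta,\qquad \|v_k\|\ge\delta/c_k\qquad\text{for all }k\ge1, \tag{1.2}$$

where $\delta>0$. Theorem 5.1 gives (1.2) for the exact method when $f$ is a power of a smooth strictly convex norm. Boundedness of the iterates gives the matching upper bounds $O(1)$ and $O(1/c_k)$. For bounded parameters, it follows that a space admits such an $f$ for which the stopping tests always terminate exactly when it is superreflexive (Corollary 5.2). To our knowledge, no earlier result excludes termination for all such $f$, or for all equivalent norms.

Two classical ideas enter the proof. Moving an iterate slowly through successive coordinate planes comes from the Hilbert space examples of Güler [14] and Hundal [15]. Finding flat pieces of a convex function along a tree comes from James, Enflo and Pisier [17, 13, 18]. We make the first construction work for a general $f$ on a schedule fixed in advance. A random choice of planes then places a flat piece of $f$ and one of $f^*$ at every iterate.

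## 2 Theoretical preliminaries

For $\varepsilon\ge0$, the enlargement of $T$ and the Bregman distance of $f$ are

$$T^\varepsilon(x)=\{v:\langle w-v,y-x\rangle\ge-\varepsilon\ \ \forall y\in B,\ w\in T(y)\},$$

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

We call $f:B\to\mathbb R$ a *kernel* if it satisfies the following conditions.

**K1** $f$ is Gateaux differentiable and strictly convex.

**K2** $f$ is bounded on bounded sets, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

Then $\nabla f:B\to B^*$ is bijective, the conjugate $f^*$ is bounded on bounded sets, and both $f$ and $f^*$ have bounded sublevel sets. Assumptions A1 and A2 of [12] hold. The uniformity assumptions A3 and A4 are not imposed.

Subtracting an affine function from $f$ does not change the method. We therefore assume $f(0)=0$ and $\nabla f(0)=0$, so that $f,f^*\ge0$. A constant *depends only on the growth of $f$* if it is determined by the suprema of $f$ and $f^*$ on balls centered at $0$. We will use the fact that a nonnegative convex function bounded by $M$ on the ball of radius $r+1$ is $M$-Lipschitz on the ball of radius $r$.

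A space is *superreflexive* if every space finitely representable in it is reflexive. Equivalently, it has an equivalent norm that is uniformly convex and uniformly smooth [13, 1]. We need two further published results.

**Theorem 2.1 (James [17]; see also [3])** *If $X$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N$ in the unit ball of $X$ and $\psi_1,\dots,\psi_N$ in the unit ball of $X^*$ such that $\langle\psi_i,x_j\rangle=1/2$ for $i\le j$ and $\langle\psi_i,x_j\rangle=0$ for $i>j$.*

**Theorem 2.2 (Brøndsted–Rockafellar [6])** *If $f$ is a kernel and $f(x)+f^*(\eta)-\langle\eta,x\rangle\le\varepsilon$, there is $p$ with $\|p-x\|\le\sqrt\varepsilon$ and $\|\nabla f(p)-\eta\|\le\sqrt\varepsilon$.*

**Lemma 2.3** *Suppose that $B$ is not superreflexive. For any positive integers $n_1,n_2,\dots$, there are blocks $\varphi_{b,i}\in B^*$, $z_{b,i}\in B$, $1\le i\le n_b$, with $\|\varphi_{b,i}\|\le1$, $\|z_{b,i}\|\le6$ and*

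$$\langle\varphi_{b,i},z_{b',j}\rangle=\begin{cases}1&\text{if }b=b'\text{ and }i\le j,\\0&\text{otherwise.}\end{cases}$$

*Proof.* We construct one block at a time. Let $F$ be the span of the vectors already chosen. Take finitely many unit functionals whose largest absolute value at each $y\in F$ is at least $\|y\|/2$. Let $X$ be the common kernel of these and of the functionals already chosen. It has finite codimension, so it is not superreflexive.

For $y\in F$ and $x\in X$ we have $\|y\|\le2\|x+y\|$, hence $\|x\|\le3\|x+y\|$. Apply Theorem 2.1 in $X$. Put $z_{b,j}=6x_j$, and let $\varphi_{b,i}$ be a Hahn–Banach extension of $x+y\mapsto\langle\psi_i,x\rangle/3$. ■

For a dyadic interval $I\subseteq\{1,\dots,2^N\}$ with at least two elements, let $I^-$ and $I^+$ be its left and right halves. Write $z_I$ for the average of the vectors $z_i$, $i\in I$. A *random dyadic interval* is obtained by choosing $l$ uniformly in $\{0,\dots,N-1\}$ and then choosing uniformly one of the $2^l$ dyadic intervals of length $2^{N-l}$.

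**Lemma 2.4** *Let $h$ be convex, with $0\le h\le M$ on the convex hull of $z_1,\dots,z_{2^N}$. For a random dyadic interval $I$,*

$$\mathbb E\Big[\sum_\pm\big(h(z_{I^\pm})-h(z_I)\big)^2\Big]\le 2M^2/N .$$

*Proof.* Since $0\le2h(z_I)\le h(z_{I^-})+h(z_{I^+})$, the sum is at most $h(z_{I^-})^2+h(z_{I^+})^2-2h(z_I)^2$. After averaging over the intervals of each length, these terms telescope in $l$. ■

For a convex function $h\ge0$ and a subspace $W$, put $h_W(x)=\inf_{w\in W}h(x+w)$. This function is convex, and $0\le h_W\le h$.

**Lemma 2.5** *Let $h\ge0$ be finite and convex. Suppose that $a\ne0$, $\theta>0$ and $|h_W(\bar x\pm ad)-h_W(\bar x)|\le\theta$. If $x\in\bar x+\mu d+W$, there are $x^\pm\in\bar x\pm ad+W$ with*

$$h(x^\pm)\le h(x)+(2+|\mu/a|)\theta .$$

*Proof.* The subgradients at $0$ of $\chi(t)=h_W(\bar x+td)$ have absolute value at most $\theta/|a|$. Thus $h(x)\ge\chi(\mu)\ge\chi(0)-|\mu/a|\theta$. Choose $x^\pm$ with $h(x^\pm)\le\chi(\pm a)+\theta\le\chi(0)+2\theta$. ■

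## 3 The inexact method and an auxiliary exact sequence

Fix a kernel $f$. The method of [12] is the following, with all data of an iteration indexed by the new iterate.

**Algorithm 1** *Take $p_0\in B$. For $k=1,2,\dots$, find $x_k$, $\varepsilon_k\ge0$, $v_k\in T^{\varepsilon_k}(x_k)$ and $p_k$ such that*

$$\nabla f(p_k)=\nabla f(p_{k-1})-c_kv_k,\qquad D_f(x_k,p_k)+c_k\varepsilon_k\le\sigma D_f(x_k,p_{k-1})+\alpha_k. \tag{3.1}$$

Here $0\le\sigma<1$, $\alpha_k\ge0$ and $\sum\alpha_k<\infty$. The choice $\sigma=0$, $\alpha_k=0$ gives (1.1).

If $0\in T(p^*)$, then [12, Lemma 3.3], whose proof does not use A3 or A4, gives

$$D_f(p^*,p_k)+(1-\sigma)D_f(x_k,p_{k-1})\le D_f(p^*,p_{k-1})+\alpha_k. \tag{3.2}$$

Hence $\{p_k\}$ and $\{\nabla f(p_k)\}$ are bounded, and

$$\|p_k-p_{k-1}\|=O(1),\qquad\|v_k\|=O(1/c_k). \tag{3.3}$$

Our examples will be perturbations of an exact proximal sequence in a subspace, which we now construct. Put

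$$A=2+\sup_{\|x\|\le7}f(x),\qquad E=\sup_{\|\xi\|\le A}f^*(\xi).$$

Fix $R\ge1$, depending only on the growth of $f$, such that $f^*(\nabla f(y))\le E$ implies $\|y\|,\|\nabla f(y)\|\le R$.

A *system* consists of a closed subspace $Y\subseteq B$ and biorthogonal sequences $e_n\in Y$, $\zeta_n\in B^*$, $n\ge1$, with $\|e_n\|\le7$ and $\|\zeta_n\|\le1$. We write $\zeta_n(y)=\langle\zeta_n,y\rangle$ and

$$H_n=\{y\in Y:\zeta_1(y)=\dots=\zeta_n(y)=0\}.$$

Since $Y=\operatorname{span}\{e_1,\dots,e_n\}+H_n$,

$$\pi\in H_n^\perp\quad\Longrightarrow\quad\pi\in\sum_{j\le n}\langle\pi,e_j\rangle\zeta_j+Y^\perp. \tag{3.4}$$

In the next lemma it is essential that the times $L_n$ are fixed before the system.

**Lemma 3.1** *Let $\{c_k\}$ be bounded away from zero and let $\{\theta_k\}_{k\ge0}\subset(0,1]$ be nonincreasing. There are integers $0=L_0<L_1<\cdots$ with the following property. For every system there are a sublinear function $G:Y\to[0,\infty)$ and points $y_k\in Y$, $k\ge0$, such that, with $\xi_k=\nabla f(y_k)$ and $w_k=(\xi_{k-1}-\xi_k)/c_k$:*

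(i) $\|y_k\|,\|\xi_k\|\le R$.

(ii) *For $k\ge1$, $\langle w_k,y\rangle\le G(y)$ on $Y$, with equality at $y_k$.*

(iii) *If $L_{n-1}\le k<L_n$, then $G\le\theta_k\|\cdot\|$ on $H_{n+1}$. Moreover, there are $\pi_k\in H_{n+1}^\perp$ and $m\in\{n,n+1\}$ with*

$$\|\pi_k-\xi_k\|\le\theta_k,\qquad\langle\pi_k,e_m\rangle\,\zeta_m(y_k)\ge1/4 .$$

*Proof.* **Step 1: construction.** Let $S_n=2^n\lceil100R^2\rceil$, and define the closed convex cones

$$C_n=\{y\in Y:\zeta_j(y)=0\ (j<n),\ \zeta_n(y)\ge0\},\qquad C_{n,r}=\{y\in C_n:\zeta_{n+1}(y)\ge r\zeta_n(y)\}.$$

Start a list with $K_0=C_1$. For $n=1,2,\dots$, append the cones $C_{n,r}$ for $r=-S_n,-S_n+1/S_n,\dots,S_n$, followed by $C_{n+1}$. This gives $K_0\supseteq K_1\supseteq\cdots$. Let $i(n)$ be the position of $C_{n+1}$ in the list.

Put $\gamma_i=2^{-i}/(100R)$ and $\Lambda_k=c_1+\dots+c_k$. Choose $\rho_i>0$ and integers $0=k_0<k_1<\cdots$ such that, for $i\ge1$,

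$$E\le\gamma_i\rho_i\Lambda_{k_i},\qquad(1+\Lambda_{k_i})\sum_{j>i}\rho_j\le\min\{\gamma_i,\theta_{k_i}\}. \tag{3.5}$$

To do so, start with $\rho_1=1$ and alternately take $k_i$ large and $\rho_{i+1}\le\rho_i/2$ small. Set $L_n=k_{i(n)}$. None of these numbers depends on the system.

Define the Lipschitz sublinear function

$$G(y)=\sum_{i\ge1}\rho_i\operatorname{dist}(y,K_i).$$

Let $y_0$ minimize $f-A\zeta_1$ on $Y$, and let $y_k$ minimize $c_kG+f-\xi_{k-1}$ on $Y$. Then $w_k|_Y\in\partial G(y_k)$, which is (ii).

**Step 2: basic estimates.** Put $F_k=f^*(\xi_k)$. We have $\xi_0\in A\zeta_1+Y^\perp$ and $F_0=\max_Y(A\zeta_1-f)$. Hence $2\le A-f(e_1)\le F_0\le E$, and $y_0\in K_0$. Convexity of $f^*$ gives

$$F_{k-1}-F_k\ge c_k\langle w_k,y_k\rangle=c_kG(y_k)\ge0,$$

which proves (i).

Also $G(y_{k-1})-G(y_k)\ge\langle w_k,y_{k-1}-y_k\rangle\ge0$. Therefore $G(y_k)\le E/\Lambda_k$, and (3.5) gives

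$$\operatorname{dist}(y_k,K_i)\le\gamma_i\qquad(i\ge1,\ k\ge k_i). \tag{3.6}$$

On $K_i$ we have $G\le\|\cdot\|\sum_{j>i}\rho_j$. By (ii) and (3.5), for $i\ge1$,

$$\max\{G(y),\langle\xi_l-\xi_k,y\rangle\}\le\min\{\gamma_i,\theta_{k_i}\}\|y\|\qquad(y\in K_i,\ l\le k\le k_i). \tag{3.7}$$

The subspace $H_{n+1}$ lies in $K_{i(n)}$ and is annihilated by $\xi_0$. By (3.7) and the Hahn–Banach theorem, for each $k\le L_n$ there is

$$\pi\in H_{n+1}^\perp\quad\text{with}\quad\|\pi-\xi_k\|\le\min\{\gamma_0,\theta_k\}. \tag{3.8}$$

This also holds for $n=0$, with $\pi=\xi_0$. Such a $\pi$ satisfies $\|\pi\|\le2R$ and $|\langle\pi,e_j\rangle|\le14R$. Since $f\ge0$,

$$F_k\le\langle\xi_k,y_k\rangle\le\langle\pi,\bar y\rangle+3/100\qquad\text{whenever }\|\bar y-y_k\|\le\gamma_0. \tag{3.9}$$

**Step 3: $F_k\ge1$ for all $k$.** We argue by induction on $n$, assuming $F_{L_{n-1}}\ge1$. For $i(n-1)<i\le i(n)$, put $\Delta_i=\xi_{k_{i-1}}-\xi_{k_i}$, and take $\bar y_i\in K_{i-1}$ within $\gamma_{i-1}$ of $y_{k_{i-1}}$. Both $\Delta_i$ and $\bar y_i$ have norm at most $2R$.

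We find $o_i$ with $\bar y_i+o_i\in K_i$ and $\|o_i\|\le14R/S_n\le R$. There are three cases.

* Suppose $K_{i-1}=C_n$ and $K_i=C_{n,-S_n}$. Apply (3.8) with $n-1$ in place of $n$ and $k=L_{n-1}$. By (3.4) and (3.9), $\langle\pi,e_n\rangle\zeta_n(\bar y_i)\ge1/2$. Thus $\zeta_n(\bar y_i)\ge1/(28R)$ and $\zeta_{n+1}(\bar y_i)\ge-2R\ge-S_n\zeta_n(\bar y_i)$. Take $o_i=0$.
* Suppose $K_{i-1}=C_{n,r}$ and $K_i=C_{n,r+1/S_n}$. Since $\zeta_n(\bar y_i)\le2R$, we may take $o_i=(2R/S_n)e_{n+1}$.
* Suppose $K_{i-1}=C_{n,S_n}$ and $K_i=C_{n+1}$. Then $0\le\zeta_n(\bar y_i)\le2R/S_n$. Take $o_i=-\zeta_n(\bar y_i)e_n$.

Convexity of $f^*$ and (3.7) give

$$F_{k_{i-1}}-F_{k_i}\le\langle\Delta_i,y_{k_{i-1}}\rangle\le2R\gamma_{i-1}+3R\gamma_i-\langle\Delta_i,o_i\rangle .$$

In the second case $o_i$ does not depend on $i$. The terms $-\langle\Delta_i,o_i\rangle$ therefore telescope, and their sum is at most $28R^2/S_n$. The same bound holds for the single term of the third case. Consequently

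$$F_{L_{n-1}}-F_{L_n}\le\frac{56R^2}{S_n}+5R\sum_{i(n-1)<i\le i(n)}\gamma_{i-1}.$$

The right sides sum over all $n$ to at most $0.56+0.1<1$. Since $F_0\ge2$, we get $F_{L_n}\ge1$. This completes the induction, and monotonicity gives $F_k\ge1$ for all $k$.

**Step 4: proof of (iii).** Let $L_{n-1}\le k<L_n$. The bound on $G$ follows from (3.7). Take $\pi_k$ from (3.8).

Some $\bar y\in Y$ within $\gamma_0$ of $y_k$ is annihilated by $\zeta_1,\dots,\zeta_{n-1}$. This follows from (3.6) if $n>1$, and we take $\bar y=y_k$ if $n=1$. By (3.4), (3.9) and Step 3,

$$\sum_{m=n}^{n+1}\langle\pi_k,e_m\rangle\zeta_m(\bar y)\ge97/100 .$$

Replacing $\bar y$ by $y_k$ changes the sum by at most $28R\gamma_0=28/100$. One of the two resulting terms is at least $1/4$. ■

## 4 Lower bound analysis

In this section $B$ is not superreflexive. We first choose a system adapted to the flat pieces of $f$ and $f^*$. We then move the sequence of Lemma 3.1 along these pieces, and finally fit a convex function to the result.

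Fix $\{c_k\}$, $\{\theta_k\}$ and $\{L_n\}$ as in Lemma 3.1, and put $\kappa=1/(100R^2)$. Let $N_n$ be positive integers, to be chosen below. Lemma 2.3 provides, for each $n$, two blocks $(\varphi_{n,i},z_{n,i})$ and $(\varphi'_{n,i},z'_{n,i})$ of length $2^{N_n}$. Distinct blocks annihilate each other.

Given dyadic intervals $I_n,J_n$ with at least two elements, define

$$\zeta_n=\varphi_{n,I_n},\qquad d_n=\tfrac12(\varphi_{n,I_n^-}-\varphi_{n,I_n^+}),\qquad\hat z_n=z_{n,\max I_n^-},$$

$$u_n=z'_{n,J_n},\qquad d'_n=\tfrac12(z'_{n,J_n^+}-z'_{n,J_n^-}),\qquad\hat\varphi_n=\varphi'_{n,\min J_n^+},$$

$$\omega_n=\varphi'_{n,1},\qquad e_n=z_{n,2^{N_n}}+\kappa u_n .$$

Then

$$\langle\zeta_n,e_n\rangle=\langle\omega_n,u_n\rangle=1,\qquad\langle d_n,e_n\rangle=\langle\omega_n,d'_n\rangle=0,$$

$$\langle\zeta_n,\hat z_n\rangle=\langle d_n,\hat z_n\rangle=\langle\hat\varphi_n,u_n\rangle=\langle\hat\varphi_n,d'_n\rangle=\tfrac12. \tag{4.1}$$

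Let $\Phi_n=\operatorname{span}_i\{\varphi'_{n,i}\}$, and let $\Phi_n^0$ be its subspace annihilating $u_n$ and $d'_n$. Put

$$V_n=\Phi_n^0+\mathbb R(\omega_n-\kappa\zeta_n)+\mathbb Rd_n,$$

and let $Y$ be the common kernel of all the $V_n$. Both $e_n$ and $d'_n$ belong to $Y$, and $(Y,\{e_n\},\{\zeta_n\})$ is a system.

For $m\ge1$ and $l\in\{m,m+1\}$, define two subspaces.

* $W_m\subseteq B^*$ is the closed span of $\Phi_m^0$ and the $V_j$, $j\ne m$. It does not depend on $I_m$, and it annihilates $u_m$ and $\hat z_m$.
* $Z_{m,l}\subseteq B$ is the common kernel of $\Phi_m$, $d_m$, $\zeta_1,\dots,\zeta_l$ and the $V_j$, $j\ne m$. It does not depend on $J_m$, and $\hat\varphi_m$ annihilates it.

They satisfy

$$Y^\perp=W_m+\mathbb R(\omega_m-\kappa\zeta_m)+\mathbb Rd_m,\qquad H_l=Z_{m,l}+\mathbb Rd'_m. \tag{4.2}$$

The first identity holds because $Y^\perp$ is the closed span of the $V_j$. In the second, the inclusion $\supseteq$ is immediate. Conversely, each $y\in H_l$ is annihilated by

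$$\Phi_m^0+\mathbb R\omega_m=\{\varphi\in\Phi_m:\langle\varphi,d'_m\rangle=0\},$$

so $y-2\langle\hat\varphi_m,y\rangle d'_m\in Z_{m,l}$.

**Lemma 4.1** *The integers $N_n$ and the intervals $I_n,J_n$ can be chosen so that the following holds for all $m\ge1$, $l\in\{m,m+1\}$ and $a',a_1,\dots,a_l\in[-15R,15R]$. With $\bar\xi=a'\omega_m+\sum_{j\le l}a_j\zeta_j$ and $\bar x=\sum_{j\le l}a_je_j$,*

$$\big|(f^*)_{W_m}(\bar\xi\pm a_md_m)-(f^*)_{W_m}(\bar\xi)\big|\le\theta_{L_m}, \tag{4.3}$$

$$\big|f_{Z_{m,l}}(\bar x\pm\kappa a_md'_m)-f_{Z_{m,l}}(\bar x)\big|\le\theta_{L_m}. \tag{4.4}$$

*Proof.* Fix $m$. All arguments in (4.3) and (4.4) lie in balls whose radii depend only on $m$ and $R$. On these balls the functions are bounded by a constant $M_m$ and are $M_m$-Lipschitz, where $M_m$ is independent of the blocks and intervals. It therefore suffices to obtain the inequalities, with $\theta_{L_m}/2$ on the right, on a finite net of coefficients depending only on $m$, $f$ and $\theta_{L_m}$.

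Choose all $I_n,J_n$ as independent random dyadic intervals. The quantities in question are measurable. Indeed, $f_Z(x)=\sup_{\xi\in Z^\perp}\{\langle\xi,x\rangle-f^*(\xi)\}$. The infimum over $W_m$ and the supremum over $Z_{m,l}^\perp$ may both be restricted to rational combinations of countably many generators, each depending on finitely many intervals.

Fix a point of the net, and condition on all intervals except $I_m$. Then $(f^*)_{W_m}(\bar\xi)$ is a fixed convex function of $\zeta_m$, and $\zeta_m\pm d_m$ are the averages over the two halves of $I_m$. By Lemma 2.4 and Markov's inequality, the strengthened form of (4.3) fails with probability at most

$$\frac{8M_m^2}{N_m\theta_{L_m}^2}.$$

Conditioning on all intervals except $J_m$ gives the same bound for (4.4).

Choose $N_m$ so large that the sum of these bounds, over the net and both values of $l$, is at most $4^{-m}$. This choice can be made before the blocks are constructed. Since $\sum_m4^{-m}<1$, some choice of intervals satisfies all the inequalities. ■

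**Proposition 4.2** *There are $\delta>0$ and $M\ge1$, depending only on the growth of $f$, with the following property. For every $\{c_k\}$ bounded away from zero and every positive sequence $\{\tau_k\}$, there is a sequence $\{p_k\}_{k\ge0}$ such that, with $v_k=(\nabla f(p_{k-1})-\nabla f(p_k))/c_k$:*

(i) $\|p_k\|\le M$ *and* $\delta\le\|\nabla f(p_k)\|\le M$ *for $k\ge0$;*

(ii) $\|p_k-p_{k-1}\|\ge\delta$ *and* $c_k\|v_k\|\ge\delta$ *for $k\ge1$;*

(iii) $\langle v_j,p_j\rangle\ge-\tau_j$ *and* $\langle v_i-v_j,p_j\rangle\le\tau_i+\tau_j$ *for $i,j\ge1$.*

*Proof.* Put $\delta=\kappa/(224R)$. The letter $C$ denotes constants depending only on the growth of $f$. We fix $\{\theta_k\}$ at the end, in terms of these constants, $\{c_k\}$ and $\{\tau_k\}$.

Apply Lemma 3.1 to the system of Lemma 4.1. Fix $k$, take $n,m,\pi_k$ from Lemma 3.1(iii), and put $l=n+1$. Then $\theta_{L_m}\le\theta_k$, and

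$$\frac1{4R}\le|\langle\pi_k,e_m\rangle|\le14R,\qquad\frac1{56R}\le|\zeta_m(y_k)|\le R. \tag{4.5}$$

*Two dual points.* By (3.4) and (4.2),

$$\pi_k\in\bar\xi+\mu d_m+W_m,\qquad\bar\xi=a'\omega_m+\sum_{j\le l}a_j\zeta_j,$$

where $a_j=\langle\pi_k,e_j\rangle$ for $j\ne m$ and $a_m=\langle\pi_k,e_m\rangle-\kappa a'$. Evaluation at $u_m$ gives $|a'|=|\langle\pi_k,u_m\rangle|\le12R$. Hence all coefficients lie in $[-15R,15R]$, and $|a_m|\ge1/(8R)$. Evaluation at $\hat z_m$ gives $a_m+\mu=2\langle\pi_k,\hat z_m\rangle$, so $|\mu|\le C$.

By (4.3) and Lemma 2.5, there are $\eta^\pm\in\bar\xi\pm a_md_m+W_m$ with

$$\eta^\pm\in\pi_k+Y^\perp,\qquad f^*(\eta^\pm)\le f^*(\pi_k)+C\theta_k. \tag{4.6}$$

Evaluation at $\hat z_m$ gives $\|\eta^+-\eta^-\|\ge|a_m|/6\ge4\delta$. Evaluation at $e_m$ gives $\|\eta^\pm\|\ge1/(28R)\ge4\delta$.

*Two primal points.* Put $b_j=\zeta_j(y_k)$ and $\bar x=\sum_{j\le l}b_je_j$. Then $y_k-\bar x\in H_l$, so $y_k\in\bar x+\mu'd'_m+Z_{m,l}$ for some $\mu'$. By (4.1), $\kappa b_m+\mu'=2\langle\hat\varphi_m,y_k\rangle$, whence $|\mu'|\le C$.

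By (4.4), (4.5) and Lemma 2.5, there are $x^\pm\in\bar x\pm\kappa b_md'_m+Z_{m,l}$ with

$$x^\pm\in y_k+H_l,\qquad f(x^\pm)\le f(y_k)+C\theta_k. \tag{4.7}$$

Applying $\hat\varphi_m$ gives $\|x^+-x^-\|\ge\kappa|b_m|\ge4\delta$.

*The sequence.* Choose successively $\eta_k\in\{\eta^+,\eta^-\}$ and $\tilde y_k\in\{x^+,x^-\}$ so that

$$\|\eta_k-\eta_{k-1}\|\ge2\delta,\qquad\|\tilde y_k-\tilde y_{k-1}\|\ge2\delta\qquad(k\ge1).$$

By (4.6) and (4.7), these points have norm at most $C$. Since $\pi_k\in H_l^\perp$, we also have $\langle\eta_k,\tilde y_k\rangle=\langle\pi_k,y_k\rangle$. Using $\|\pi_k-\nabla f(y_k)\|\le\theta_k$, we obtain

$$f(\tilde y_k)+f^*(\eta_k)-\langle\eta_k,\tilde y_k\rangle\le f(y_k)+f^*(\pi_k)-\langle\pi_k,y_k\rangle+C\theta_k\le C\theta_k .$$

Theorem 2.2 now gives $p_k$ with

$$\|p_k-\tilde y_k\|\le C\sqrt{\theta_k},\qquad\|\nabla f(p_k)-\eta_k\|\le C\sqrt{\theta_k}. \tag{4.8}$$

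If $\theta_0$ is so small that these bounds are at most $\delta/2$, then (i) and (ii) hold.

It remains to prove (iii). Let $c=\inf c_k$. By (4.6) and (4.8), the restriction of $\nabla f(p_k)-\xi_k$ to $Y$ has norm at most $C\sqrt{\theta_k}$. Thus

$$\|(v_i-w_i)|_Y\|\le C\sqrt{\theta_{i-1}}/c,\qquad\|v_i\|\le C/c .$$

By (4.7) and Lemma 3.1(ii),(iii), we also have $|\langle w_i,\tilde y_j-y_j\rangle|\le C\theta_j$ for all $i,j$. Combining these estimates with (4.8),

$$|\langle v_i,p_j\rangle-\langle w_i,y_j\rangle|\le C(1+1/c)\big(\sqrt{\theta_{i-1}}+\sqrt{\theta_{j-1}}\big).$$

Choose $\{\theta_k\}$ so that, in addition, $C(1+1/c)\sqrt{\theta_{k-1}}\le\tau_k/3$. Then (iii) follows from $\langle w_i,y_j\rangle\le G(y_j)=\langle w_j,y_j\rangle$ and $G\ge0$. ■

**Theorem 4.3** *Let $B$ be reflexive and not superreflexive, and let $f$ satisfy K1 and K2. There is $\delta>0$ with the following property. For every $\{c_k\}$ bounded away from zero and every positive sequence $\{\alpha_k\}$, there are a Lipschitz convex function $g:B\to\mathbb R$ with a minimizer and a run of Algorithm 1 for $T=\partial g$, with $\sigma=0$ and $x_k=p_k$, such that*

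$$\|p_k-p_{k-1}\|\ge\delta,\qquad\|v_k\|\ge\delta/c_k\qquad\text{for all }k\ge1 .$$

*Proof.* Apply Proposition 4.2 with $\tau_k=\alpha_k/(2c_k)$, and put

$$g(x)=\max\Big\{0,\ \sup_i\big(\langle v_i,x\rangle-\tau_i\big)\Big\}.$$

The $v_i$ are bounded, so $g$ is Lipschitz and convex. It attains its minimum at $0$. By item (iii), $g(p_j)\le\langle v_j,p_j\rangle+\tau_j$. Hence, for all $x$,

$$g(x)\ge\langle v_j,x\rangle-\tau_j\ge g(p_j)+\langle v_j,x-p_j\rangle-2\tau_j .$$

For $w\in\partial g(x)$, add the inequality $g(p_j)\ge g(x)+\langle w,p_j-x\rangle$. This shows that $v_j\in T^{2\tau_j}(p_j)$. Thus (3.1) holds with $x_j=p_j$, $\varepsilon_j=2\tau_j$ and $\sigma=0$. The lower bounds are item (ii). ■

This run is admissible for every $\sigma\in[0,1)$. It solves the proximal equation exactly, and its only errors are those in the enlargement.

## 5 The exact method for powers of a norm

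For homogeneous kernels the errors can be removed. We add a small radial contraction, which makes the subgradient inequalities strict by a margin known before $\{\tau_k\}$ is chosen.

**Theorem 5.1** *For each $s>1$ there is $\delta_s>0$ with the following property. Let $B$ be reflexive, smooth and strictly convex, but not superreflexive. Let $f=\|\cdot\|^s/s$, and let $\{c_k\}$ be bounded away from zero. There are a Lipschitz convex function $g$, minimized at $0$, and a starting point of norm at most $1$, such that the exact iterates (1.1) for $T=\partial g$ satisfy*

$$\|p_k-p_{k-1}\|\ge\delta_s,\qquad\operatorname{dist}(0,\partial g(p_k))\ge\delta_s/c_k\qquad\text{for all }k\ge1 .$$

*Moreover, $g$ is affine in a neighborhood of each $p_k$, $k\ge1$.*

*Proof.* The function $f$ is a kernel, and the constants $\delta,M$ of Proposition 4.2 depend only on $s$. Choose a strictly decreasing positive sequence $\{\nu_k\}$ so small that the numbers

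$$\lambda_k=1-\sum_{l=1}^kc_l\nu_l,\qquad t_k=\lambda_k^{1/(s-1)}$$

are all at least $1-\delta/(4M)$. Apply Proposition 4.2 with parameters $c_k/\lambda_{k-1}$ and with $\{\tau_k\}$ specified below. Denote its output by $p_k,v_k$, and put $\hat p_k=t_kp_k$.

Since $\nabla f(\hat p_k)=\lambda_k\nabla f(p_k)$,

$$\hat v_k:=\frac{\nabla f(\hat p_{k-1})-\nabla f(\hat p_k)}{c_k}=v_k+\nu_k\nabla f(p_k). \tag{5.1}$$

The rescaling moves each point and each gradient by at most $\delta/4$. Therefore

$$\|\hat p_k-\hat p_{k-1}\|\ge\delta/2,\qquad c_k\|\hat v_k\|\ge\delta/2. \tag{5.2}$$

Put $r_k=\|\hat p_k\|$ and $\beta_k=\nu_k\|p_k\|^{s-1}$. Convexity of $f^*$ and Proposition 4.2(iii) give

$$(1-1/s)\big(\|p_{k+1}\|^s-\|p_k\|^s\big)\le c_{k+1}\tau_{k+1}/\lambda_k .$$

Also $\delta^{1/(s-1)}\le\|p_k\|\le M$. Thus, if $\tau_{k+1}$ is small enough in terms of the numbers already fixed,

$$r_k-r_{k+1}\ge\tfrac12(t_k-t_{k+1})\delta^{1/(s-1)},\qquad\beta_k-\beta_{k+1}\ge\tfrac12(\nu_k-\nu_{k+1})\delta .$$

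The right sides are positive and do not involve $\{\tau_k\}$. We can therefore fix in advance a nonincreasing positive sequence $\{\gamma_k\}$ with

$$\gamma_k\le\tfrac12(\beta_k-\beta_{k+1})(r_k-r_{k+1}),$$

and require also that $\tau_k\le\gamma_k/4$.

For $k\ge1$, define

$$Q_k=\sum_{l\ge k}\frac{\beta_l+\beta_{l+1}}2\,(r_l-r_{l+1}).$$

Then $\gamma_k\le Q_k\le\beta_kr_k$. For $i\ne j$, monotonicity of $\{\beta_l\}$ and $\{r_l\}$ gives

$$Q_j-Q_i-\beta_i(r_j-r_i)=\sum_{l=\min\{i,j\}}^{\max\{i,j\}-1}\Big|\frac{\beta_l+\beta_{l+1}}2-\beta_i\Big|(r_l-r_{l+1})\ge\gamma_{\min\{i,j\}}. \tag{5.3}$$

The last inequality uses only the first term of the sum.

Now put

$$\ell_i(x)=\langle\hat v_i,x\rangle+Q_i-\beta_ir_i,\qquad g=\max\Big\{0,\sup_i\ell_i\Big\}.$$

The $\ell_i$ are uniformly Lipschitz and $\ell_i(0)\le0$. So $g$ is Lipschitz, convex and minimized at $0$.

We have $\nu_i\langle\nabla f(p_i),\hat p_j\rangle\le\beta_ir_j$, with equality for $i=j$. By (5.1) and Proposition 4.2(iii),

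$$\ell_j(\hat p_j)=t_j\langle v_j,p_j\rangle+Q_j\ge\gamma_j/2 .$$

For $i\ne j$, the same facts and (5.3) give

$$\ell_j(\hat p_j)-\ell_i(\hat p_j)\ge\gamma_{\min\{i,j\}}-\tau_i-\tau_j\ge\gamma_j/2 .$$

This margin is uniform in $i$, so $g=\ell_j$ near $\hat p_j$. Hence $\partial g(\hat p_j)=\{\hat v_j\}$, and $\{\hat p_k\}$ is the exact proximal sequence for $g$ starting at $\hat p_0$.

Finally, $\{\hat p_k/M\}$ is the exact sequence for $x\mapsto M^{-s}g(Mx)$, and it starts in the unit ball. By (5.2), the conclusion holds with $\delta_s=\delta/(2\max\{M,M^{s-1}\})$. ■

The weakest termination property of the two stopping tests is

$$\inf_{k\ge1}\ \min\{\|p_k-p_{k-1}\|,\|v_k\|\}=0. \tag{5.4}$$

**Corollary 5.2** *Let $B$ be reflexive, and let $\{c_k\}$ be bounded and bounded away from zero. The following are equivalent.*

(i) *$B$ is superreflexive.*

(ii) *For some kernel, the steps and residuals tend to zero in norm in every run of Algorithm 1, for every maximal monotone $T$ with a zero.*

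(iii) *For some kernel and some positive summable $\{\alpha_k\}$, (5.4) holds in every run with $\sigma=0$ and $T=\partial g$, where $g$ is any Lipschitz convex function with a minimizer.*

(iv) *For some equivalent smooth strictly convex norm, (5.4) holds in every exact run with $f=\frac12\|\cdot\|^2$ and $T=\partial g$, where $g$ is as in* (iii).

*Proof.* Assume (i). Take an equivalent uniformly convex and uniformly smooth norm, and let $f=\frac12\|\cdot\|^2$. We follow [12, Section 4]. By (3.1) and (3.2), $\{p_k\}$ is bounded, and both $D_f(x_k,p_{k-1})$ and $D_f(x_k,p_k)$ tend to zero. Uniform convexity gives $\|p_k-p_{k-1}\|\to0$. Uniform continuity of $\nabla f$ on bounded sets then gives $\|v_k\|\to0$. This proves (ii) and (iv).

Clearly (ii) implies (iii). If (i) fails, then Theorem 4.3 contradicts (iii) and Theorem 5.1 contradicts (iv). ■

**Remark 5.3** (i) Theorem 4.3 and (3.3) determine the role of the parameters. Let $B$ be reflexive and not superreflexive, and fix a kernel, positive summable tolerances and parameters bounded away from zero. Then $\inf_k\|v_k\|=0$ in every run on every solvable problem if and only if $\sup_kc_k=\infty$.

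(ii) The lower bounds concern steps and residuals. They do not contradict optimality of weak cluster points. In Theorem 5.1 the objective values still converge to the minimum, so every weak cluster point is a minimizer.

(iii) For general kernels, Theorem 4.3 requires $\alpha_k>0$, although these numbers may decrease arbitrarily fast. We have removed the errors only for powers of a norm. Whether they can be removed for every kernel is not settled here.
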